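# THE COST OF STAYING WITH A WINNER IN DEPENDENT BERNOULLI BANDITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $k$-armed Bernoulli bandit with an arbitrary prior and a nonincreasing summable discount sequence with first term 1, we determine how much expected reward can be lost by never changing arms after a success. The supremum of this loss is $1/2$ when $k=2$ and $k-1$ when $k\ge3$. For $k\ge 3$ it is approached, under uniform or geometric discounting, by priors for which distinct arms have nonpositive covariance under every posterior. For two arms and uniform discounting, that condition is known to make the loss zero. The loss never exceeds half the value of the bandit, and this fraction is best possible when the number of arms is unrestricted.

*AMS subject classifications.* Primary 62L05; secondary 62C10.
*Key words and phrases.* Bernoulli bandits, dependent arms, stay with a winner, sharp bounds.

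## 1. Introduction

The stay-with-a-winner rule says that an optimal arm remains optimal after it yields a success. For uniform discounting, Bradt, Johnson and Karlin (1956) proved it when one of two arms is known, and showed by example that it can fail for dependent arms. Berry (1972) proved it for two independent arms; see Berry and Fristedt (1985) for other discount sequences and Yu (2011) for exponential families.

Kolonko and Benzing (1985) obtained the rule for two arms whose posterior covariance is always nonpositive, again with uniform discounting. Samaranayake (1992, Theorem 6.1) extended their result to nonincreasing discount sequences, provided the first two discount factors agree or the arm in question does not have the larger mean. Under the same proviso, that theorem gives the rule for arm 1 when $\operatorname{Cov}(\theta_1-\theta_2,\theta_2)$ is positive under the prior and nonnegative under every posterior.

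These results leave two questions. How much does the rule cost when no covariance condition holds? Does negative correlation still help when there are more than two arms? This paper answers both with exact constants. We know of no earlier bound on the cost for arbitrary priors.

We use the notation of Samaranayake (1992). The success probabilities $\theta=(\theta_1,\dots,\theta_k)$ have prior $G$ on $[0,1]^k$. Given $\theta$, the variables $X_{ij}$ are independent and Bernoulli with mean $\theta_i$, and the $j$th pull of arm $i$ yields $X_{ij}$. Throughout, a discount sequence $\mathbf A=(\alpha_1,\alpha_2,\dots)$ satisfies
$$1=\alpha_1\ge\alpha_2\ge\cdots\ge0,\qquad \sum_m\alpha_m<\infty .$$
If a strategy $\tau$ selects arm $I_m$ and observes $Y_m$ at stage $m$, its worth is $W(G;\mathbf A;\tau)=E\sum_m\alpha_mY_m$. The value $V(G;\mathbf A)$ is the largest worth. Let $V_w(G;\mathbf A)$ be the largest worth among strategies that never change arms after a success. The *cost of staying with a winner* is
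$$L(G;\mathbf A)=V(G;\mathbf A)-V_w(G;\mathbf A).$$
Our main result is
$$\sup_{G,\mathbf A}L(G;\mathbf A)=\begin{cases}1/2,&k=2,\\ k-1,&k\ge3.\end{cases}\tag{1.1}$$

Section 2 shows by simulation that $L\le\min\{k-1,V/2\}$. Section 3 develops a recursion for two arms and a monotonicity property that holds for every prior. These are used in Section 4 to reduce the two-armed bound to $1/2$, which is then shown to be sharp. Section 5 shows that $k-1$ is sharp for every $k\ge3$, even if all posterior covariances between distinct arms are nonpositive. Thus the condition that removes the cost for two uniformly discounted arms allows the largest possible cost for three. Section 6 shows that $V/2$ is sharp when $k$ is unrestricted.

A nonrandomized strategy is a map from finite strings of outcomes to $\{1,\dots,k\}$, and these maps form a compact space in the product topology. Randomized strategies are mixtures of them. Truncating $\mathbf A$ after $n$ terms changes every worth by at most $\sum_{m>n}\alpha_m$. The truncated worth given $\theta$ is a polynomial in $\theta$ and depends on finitely many decisions. Hence the worth given $\theta$ is jointly continuous in $\theta$ and the strategy, and the maxima defining $V$ and $V_w$ are attained without randomization.

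## 2. Staying strategies

This section gives upper bounds for every $k$ and a lemma for proving lower bounds.

**DEFINITION 2.1.** A strategy is *staying* if $Y_m=1$ implies $I_{m+1}=I_m$. Its play consists of *runs*, each of which uses one arm up to and including the next failure, or forever if no failure occurs.

Write $S_n^\tau$ for the number of successes of $\tau$ in its first $n$ stages. The next proof stores observations until a simulated strategy asks for them. A similar device is used for delayed feedback by Joulani, György and Szepesvári (2013).

**THEOREM 2.1.** *For every strategy $\tau$ there is a staying strategy $\pi$ such that, for every array $(X_{ij})$ and every $n$,*
$$S_n^\pi\ge\max\{S_n^\tau-(k-1),\ S_n^\tau/2\}.$$
*Consequently $L(G;\mathbf A)\le\min\{k-1,\ V(G;\mathbf A)/2\}$ for all $G$ and $\mathbf A$.*

**PROOF.** By conditioning on its randomization, we may assume that $\tau$ is nonrandomized. Whenever $\pi$ is to begin a run, it replays $\tau$ from the start on the entries of the array seen so far. It stops when $\tau$ requests an unseen entry, and begins its run with that entry. At stage $t$ only $t-1$ entries have been seen. So the first entry of a run begun at stage $t$ is read by $\tau$ no later than stage $t$.

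Fix $n$. Let $n_i$ and $m_i$ be the numbers of pulls of arm $i$ by $\pi$ and $\tau$ in their first $n$ stages, and put $J=\{i:n_i>m_i\}$. Since $\sum n_i=\sum m_i$, we have $|J|\le k-1$.

For $i\in J$, let $X_{ip}$ be the first entry of the last run on arm $i$ that $\pi$ has begun by stage $n$. Then $p\le m_i<n_i$, and $X_{ip},\dots,X_{i,n_i-1}$ are all successes. Hence arm $i$ gives $\pi$ at least one success, and gives it at most one more failure than it gives $\tau$. An arm outside $J$ gives $\pi$ no more failures than it gives $\tau$. Therefore
$$S_n^\pi\ge S_n^\tau-|J|\qquad\text{and}\qquad S_n^\pi\ge|J|.$$
These inequalities and their sum give the first assertion. The second follows from $\sum_m\alpha_mY_m=\sum_n(\alpha_n-\alpha_{n+1})S_n$, since the weights on the right are nonnegative and sum to 1. □

Put $\theta^*=\max_i\theta_i$. The *regret* of $\tau$ is
$$E\sum_m\alpha_m(\theta^*-\theta_{I_m})=E(\theta^*)\sum_m\alpha_m-W(G;\mathbf A;\tau).$$
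Thus $L$ is the least regret of a staying strategy minus the least regret of any strategy. The undiscounted regret, which may be infinite, is denoted by
$$R(G;\tau)=E\sum_{m=1}^\infty(\theta^*-\theta_{I_m}).$$

**DEFINITION 2.2.** Discount sequences $\mathbf A_1,\mathbf A_2,\dots$ form a *flattening family* if, for each $m$, the $m$th term of $\mathbf A_\nu$ tends to 1 as $\nu\to\infty$.

Uniform sequences with horizon tending to infinity form such a family. So do geometric sequences with ratio tending to 1.

**LEMMA 2.2.** *If $(\mathbf A_\nu)$ is a flattening family and $R(G;\tau)<\infty$, then*
$$\liminf_{\nu\to\infty}L(G;\mathbf A_\nu)\ge\inf_\pi R(G;\pi)-R(G;\tau),$$
*where the infimum is over nonrandomized staying strategies.*

**PROOF.** Let $\pi_\nu$ be a best nonrandomized staying strategy for $\mathbf A_\nu$. Pass to a subsequence along which the lower limit is attained and $\pi_\nu$ converges to a staying strategy $\pi$. For fixed $n$, the strategies $\pi_\nu$ eventually agree with $\pi$ through stage $n$. So the lower limit of their regrets is at least the undiscounted regret of $\pi$ through stage $n$. Letting $n\to\infty$ shows that it is at least $R(G;\pi)$. On the other hand, the least regret for each $\mathbf A_\nu$ is at most $R(G;\tau)$. □

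## 3. The advantage of one run over another

In this section $k=2$ and $\mathbf A$ has finite horizon $n$, so that $\alpha_m=0$ for $m>n$. A *state* is a vector $x=(s_1,f_1,s_2,f_2)$ of success and failure counts, and $|x|$ is the sum of its entries. For a bounded function $g$ of $\theta$, put
$$\langle g\rangle(x)=\int g(\theta)\,\theta_1^{s_1}(1-\theta_1)^{f_1}\theta_2^{s_2}(1-\theta_2)^{f_2}\,dG(\theta),$$
with $0^0=1$. These are posterior expectations without the normalizing constant.

Consider the real functions on states that vanish when $|x|\ge n$. For such a function $h$, let $\sigma_ih(x)$ be its value at the state obtained by increasing $s_i$ by 1. Define $\phi_ih(x)$ in the same way with $f_i$. The four operators are nilpotent, so we may set
$$K_i=(1-\sigma_i)^{-1}=\sum_{m\ge0}\sigma_i^m,\qquad Q_i=K_i\phi_i .$$
The operators $\sigma_i,\phi_i,K_i,Q_i$ all commute and preserve nonnegativity. The operator $Q_i$ sums over the possible outcomes of a run on arm $i$. In particular, $Q_ih(x)$ involves only states $y$ with $|y|>|x|$.

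Define
$$c_i(x)=\alpha_{|x|+1}\langle\theta^*-\theta_i\rangle(x).$$
Let $r(x)$ be $\langle1\rangle(x)$ times the least conditional regret from state $x$ onward. Let $u_i(x)$ be the same quantity for staying strategies whose next pull is on arm $i$. Both are taken to be zero when $\langle1\rangle(x)=0$. With $u=\min(u_1,u_2)$, the dynamic programming equations are
$$r=\min_{j=1,2}\{c_j+(\sigma_j+\phi_j)r\},\qquad u_i=c_i+\sigma_iu_i+\phi_iu .\tag{3.1}$$
The second can be written
$$u_i=K_ic_i+Q_iu.\tag{3.2}$$

The *advantage of a run on arm 1* is $\Gamma=u_2-u_1$. Its positive and negative parts are
$$\Gamma^+=u_2-u,\qquad \Gamma^-=u_1-u .$$
Interchanging two pulls gives a classical recursion for the advantage of an arm; see Fabius and van Zwet (1970), Berry (1972) and Samaranayake (1992, Lemma 4.1). The next lemma interchanges two whole runs.

**LEMMA 3.1.** *Let $d(x)=(\alpha_{|x|+1}-\alpha_{|x|+2})\langle\theta_1-\theta_2\rangle(x)$. Then*
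$$\Gamma=K_1K_2d+Q_1\Gamma^+-Q_2\Gamma^- .\tag{3.3}$$

**PROOF.** In (3.2), substitute $u=u_2-\Gamma^+$ when $i=1$ and $u=u_1-\Gamma^-$ when $i=2$. Using (3.2) again gives
$$\begin{aligned}u_1&=K_1c_1+Q_1K_2c_2+Q_1Q_2u-Q_1\Gamma^+,\\ u_2&=K_2c_2+Q_2K_1c_1+Q_1Q_2u-Q_2\Gamma^-.\end{aligned}$$
Since $1-Q_j=K_j(1-\sigma_j-\phi_j)$, subtraction yields
$$\Gamma=K_1K_2\big[(1-\sigma_1-\phi_1)c_2-(1-\sigma_2-\phi_2)c_1\big]+Q_1\Gamma^+-Q_2\Gamma^- .$$
For all $i$ and $j$,
$$(1-\sigma_j-\phi_j)c_i(x)=(\alpha_{|x|+1}-\alpha_{|x|+2})\langle\theta^*-\theta_i\rangle(x).$$
So the expression in brackets is $d$. □

Samaranayake (1992) uses covariance conditions to control the effect of adding a success. We need only the effect of moving a success from one arm to the other, and this has the same sign for every prior. Monotonicity properties of this kind, for unrestricted strategies, go back to Fabius and van Zwet (1970).

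**LEMMA 3.2.** *For every $G$, we have $\sigma_1\Gamma\ge\sigma_2\Gamma$, and hence $\sigma_1\Gamma^+\ge\sigma_2\Gamma^+$.*

**PROOF.** Put $D=\sigma_1-\sigma_2$. Then
$$Dd(x)=(\alpha_{|x|+2}-\alpha_{|x|+3})\langle(\theta_1-\theta_2)^2\rangle(x)\ge0 .$$
By (3.3),
$$D\Gamma=K_1K_2Dd+Q_1D(\Gamma^+)-Q_2D(\Gamma^-).\tag{3.4}$$
We have $D\Gamma(x)=0$ when $|x|\ge n-1$. Suppose that $D\Gamma(y)\ge0$ whenever $|y|>|x|$. At all such $y$ we then have $D(\Gamma^+)(y)\ge0$ and $D(\Gamma^-)(y)\le0$. Equation (3.4) gives $D\Gamma(x)\ge0$, and backward induction completes the proof. □

## 4. The cost for two arms

The quantity $Q_iu$ is the least regret of a staying strategy that begins with arm $i$ and is not charged for its first run. The next lemma says that this one free run compensates for the restriction at all later stages. It does so whichever arm is used for the free run.

**LEMMA 4.1.** *In the setting of Section 3, $Q_iu\le r$ for both $i=1$ and $i=2$.*

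**PROOF.** By symmetry take $i=1$, and put $v=Q_1u$. By (3.1), for $j=1,2$,
$$c_j+(\sigma_j+\phi_j)u-u=(1-\sigma_j)(u_j-u).$$
Applying $Q_1$ gives
$$Q_1c_j+(\sigma_j+\phi_j)v-v=Q_1(1-\sigma_j)(u_j-u).\tag{4.1}$$
For $j=1$, the right side is $\phi_1\Gamma^-\ge0$. For $j=2$, write $1-\sigma_2=(1-\sigma_1)+(\sigma_1-\sigma_2)$. The right side becomes
$$\phi_1\Gamma^++Q_1(\sigma_1-\sigma_2)\Gamma^+,$$
which is nonnegative by Lemma 3.2.

Since $\mathbf A$ is nonincreasing and $\sum_{m\ge0}\theta_1^m(1-\theta_1)\le1$, we also have
$$Q_1c_j(x)=\sum_{m\ge0}\alpha_{|x|+m+2}\big\langle(\theta^*-\theta_j)\theta_1^m(1-\theta_1)\big\rangle(x)\le c_j(x).$$
Therefore (4.1) implies
$$v\le\min_{j=1,2}\{c_j+(\sigma_j+\phi_j)v\}.$$
Both $v$ and $r$ vanish when $|x|\ge n$. Comparison with (3.1) and backward induction give $v\le r$. □

The horizon may now be infinite. The regret incurred during an initial run on arm $i$ is
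$$\rho_i=E\Big[(\theta^*-\theta_i)\sum_{m\ge1}\alpha_m\theta_i^{m-1}\Big].$$

**THEOREM 4.2.** *Let $k=2$. For every $G$ and $\mathbf A$, and for each $i=1,2$, some staying strategy that begins with arm $i$ has worth at least $V(G;\mathbf A)-\rho_i$. Consequently*
$$L(G;\mathbf A)\le\min(\rho_1,\rho_2)\le\min\{G(\theta_1<\theta_2),\,G(\theta_2<\theta_1)\}\le\tfrac12 .\tag{4.2}$$

**PROOF.** For a finite horizon, $K_ic_i(0)=\rho_i$. Hence (3.2) and Lemma 4.1 give $u_i(0)\le\rho_i+r(0)$, which is the first assertion. For an infinite horizon, apply this to the truncations of $\mathbf A$. The worths converge uniformly over strategies, the corresponding $\rho_i$ converge, and the staying strategies that begin with arm $i$ form a compact set. So the assertion holds in the limit.

The integrand defining $\rho_i$ is zero when $\theta_i=\theta^*$. Otherwise it is at most $(\theta^*-\theta_i)/(1-\theta_i)\le1$. This proves (4.2). □

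The theorem has a version that involves no prior.

**COROLLARY 4.3.** *Let $k=2$. For every $\mathbf A$ and every strategy $\tau$, there is a randomized staying strategy $\pi$ such that*
$$W(\delta_\theta;\mathbf A;\pi)\ge W(\delta_\theta;\mathbf A;\tau)-\tfrac12\qquad\text{for all }\theta\in[0,1]^2 .$$

**PROOF.** The priors and the mixtures of staying strategies are convex sets, compact under weak convergence. The function $W(G;\mathbf A;\pi)-W(G;\mathbf A;\tau)$ is affine and continuous in each of $G$ and $\pi$. By the minimax theorem of Sion (1958), its $\max_\pi\min_G$ equals its $\min_G\max_\pi$. The latter is at least $-1/2$ by Theorem 4.2. □

We now show that (4.2) is sharp, whatever the probability $p\in(0,1)$ that arm 1 is the better arm. The prior has two points, like the counterexample of Bradt, Johnson and Karlin (1956). Optimal strategies for two-point priors were studied by Kelley (1974).

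**THEOREM 4.4.** *Let $0<p<1$ and $\delta>0$. There are $0<a<b<1$ such that the prior*
$$G=p\,\delta_{(a,0)}+(1-p)\,\delta_{(b,1)}$$
*satisfies $\liminf_\nu L(G;\mathbf A_\nu)\ge\min(p,1-p)-\delta$ for every flattening family.*

**PROOF.** A strategy that begins with arm 2 incurs regret $pa$ at the first stage. Suppose a staying strategy begins with arm 1. Given $\theta=(b,1)$, its first run has mean length $1/(1-b)$, and each pull in it costs $1-b$. Hence every nonrandomized staying strategy satisfies
$$R(G;\pi)\ge\min(pa,\,1-p).\tag{4.3}$$

Take $b\ge(3+a)/4$ and a positive integer $T$. Let $N$ be the first $m\ge T$ for which the average of $X_{11},\dots,X_{1m}$ exceeds $(1+a)/2$. The strategy $\tau$ uses arm 1 through stage $N$. If $N<\infty$, it then pulls arm 2 once, which reveals $\theta$, and uses the better arm thereafter.

Put $e_T=\sum_{m\ge T}\exp\{-m(1-a)^2/8\}$. By Hoeffding's inequality, $P(N<\infty)\le e_T$ when $\theta=(a,0)$, and $EN\le T+e_T$ when $\theta=(b,1)$. Thus
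$$R(G;\tau)\le e_T+(1-b)(T+e_T).\tag{4.4}$$
Choose $a$ with $1-a\le\delta/2$. Then choose $T$ large, and finally $b$ close to 1, so that the right side of (4.4) is at most $\delta/2$. The result follows from (4.3) and Lemma 2.2. □

Taking $p=1/2$ proves (1.1) for $k=2$.

**REMARK.** The support of this prior lies on a line of slope $1/(b-a)>1$. So $\operatorname{Cov}(\theta_2-\theta_1,\theta_1)$ is positive under $G$ and nonnegative under every posterior. With the labels exchanged, this is condition (i) of Samaranayake (1992, Theorem 6.1). Under uniform discounting that condition gives the rule for one of the arms. Theorem 4.4 shows that imposing the rule on the other arm as well can cost as much as it can with no condition at all.

## 5. Three or more negatively correlated arms

Let $k\ge3$. We construct a prior under which $k-1$ arms are very probably inferior, yet each must be tried. A single success on each of them proves that they are all inferior.

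Fix $\eta,\varepsilon\in(0,1/2)$ and put
$$a=1-\eta,\qquad\lambda=1-\eta^2,\qquad b=1-\eta^3 .$$
Let $Z$ take values in $\{z\in\{-1,0,1\}^{k-1}:\sum_iz_i=0\}$, with $P(Z=z)$ proportional to $\varepsilon^{\sum_i|z_i|}$. Let $G_{\eta,\varepsilon}$ be the distribution of $\theta$, where
$$\theta_k=\lambda,\qquad\theta_i=g(Z_i)\quad(i<k),\qquad g(-1)=0,\quad g(0)=a,\quad g(1)=b.$$
If $Z=0$, arm $k$ is the unique best arm. If $Z\neq0$, some arm has parameter 0 and some arm has parameter $b=\theta^*$. Write $\kappa=P(Z\ne0)$, so that $\kappa\le3^{k-1}\varepsilon^2$.

**EXAMPLE 5.1.** For $k=3$, the prior is supported on $(a,a,\lambda)$, $(0,b,\lambda)$ and $(b,0,\lambda)$, with masses in the ratio $1:\varepsilon^2:\varepsilon^2$.

The first lemma uses the principle that independent log-concave variables become negatively dependent when conditioned on their sum [Joag-Dev and Proschan (1983)]. We verify directly the case needed here.

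**LEMMA 5.1.** *Under $G_{\eta,\varepsilon}$ and each of its posteriors, $\operatorname{Cov}(\theta_i,\theta_j)\le0$ for all $i\ne j$.*

**PROOF.** Since $\theta_k$ is constant, assume $i,j<k$. After $s_l$ successes and $f_l$ failures on each arm $l$, the posterior mass of $z$ is proportional to $\prod_{l<k}w_l(z_l)$ on the set $\sum z_l=0$, where
$$w_l(t)=\varepsilon^{|t|}g(t)^{s_l}(1-g(t))^{f_l},\qquad t=-1,0,1 .$$
We have $w_l(0)>0$ and $w_l(0)^2\ge w_l(-1)w_l(1)$. Indeed, the right side is zero if $s_l\ge1$, and for $s_l=0$ the inequality reads $\eta^{2f_l}\ge\varepsilon^2\eta^{3f_l}$. Thus $w_l$ is a log-concave sequence whose support is a finite interval of integers. Such sequences are closed under convolution [Hoggar (1974)].

Let $h$ be the convolution of the $w_l$ with $l\notin\{i,j,k\}$, or the unit mass at 0 if $k=3$. The posterior mass function of $(Z_i,Z_j)$ satisfies
$$q(s,t)\propto w_i(s)\,w_j(t)\,h(-s-t).$$
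For $s<s'$ and $t<t'$, log-concavity gives $h(-s-t)h(-s'-t')\le h(-s-t')h(-s'-t)$. Since $g$ is increasing, every term is nonpositive in the identity
$$\operatorname{Cov}(\theta_i,\theta_j)=\sum_{s<s',\ t<t'}[g(s')-g(s)]\,[g(t')-g(t)]\,[q(s,t)q(s',t')-q(s,t')q(s',t)].\qquad\square$$

Below, $P_z$ and $E_z$ denote probability and expectation given $Z=z$.

**LEMMA 5.2.** *Every nonrandomized staying strategy $\pi$ satisfies*
$$R(G_{\eta,\varepsilon};\pi)\ge(1-\kappa)(k-1)(1-\eta).$$

**PROOF.** We may assume that the left side is finite. The undiscounted regret is then finite under every $P_z$. Let $N_i$ be the total number of pulls of arm $i$. We first show that $P_0(N_i=0)=0$ for every $i<k$, by a change of measure of the kind used by Lai and Robbins (1985).

Since $k\ge3$, there is a $j<k$ with $j\ne i$. Let $z$ have $z_i=-1$, $z_j=1$ and all other entries zero. Let $\mathcal E_{M,n}$ be the event that, in the first $n$ stages, arm $i$ is not used and arm $j$ is used at most $M$ times. On this event only arm $j$ contributes to the likelihood ratio of $P_z$ to $P_0$. Each success contributes $b/a\ge1$, and each failure contributes $\eta^2$. Hence
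$$P_z(\mathcal E_{M,n})\ge\eta^{2M}P_0(\mathcal E_{M,n})\ge\eta^{2M}P_0(N_i=0,\ N_j\le M).$$
Under $P_z$, every pull of an arm other than $j$ costs at least $b-\lambda$. For every $n>M$, the regret under $P_z$ is therefore at least
$$(n-M)(b-\lambda)\,\eta^{2M}P_0(N_i=0,\ N_j\le M).$$
As that regret is finite, $P_0(N_i=0,\ N_j\le M)=0$ for all $M$. Finite regret under $P_0$ implies $P_0(N_j<\infty)=1$. Thus $P_0(N_i=0)=0$.

Because $\pi$ is staying, it follows that $P_0$-almost surely it pulls arm $i$ at least until the first failure on that arm. So $E_0N_i\ge1/\eta$. Each such pull costs $\lambda-a=\eta(1-\eta)$. Summing over $i<k$ and multiplying by $P(Z=0)$ proves the lemma. □

**LEMMA 5.3.** *There is a finite constant $C$, depending only on $k$ and $\eta$, such that for every integer $T\ge1$ some strategy $\tau$ satisfies*
$$R(G_{\eta,\varepsilon};\tau)\le(k-1)(\eta+C\eta^T)+\kappa\{(k-1)T+C\}.$$

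**PROOF.** We first give a strategy $\tau_0$ whose undiscounted regret is finite under every $P_z$. It proceeds in rounds, each of which visits arms $1,\dots,k-1$ in order. A visit consists of pulling the arm until the proportion of successes within that visit is at most $(a+b)/2$. If every visit in a completed round contained a success, $\tau_0$ uses arm $k$ forever. Otherwise it starts a new round.

A visit to an arm with parameter 0 or $a$ has finite expected length, by Hoeffding's inequality. A visit to an arm with parameter $b$ lasts forever with positive probability, since the associated random walk has positive drift. Under $P_0$, each round leads to arm $k$ with probability at least $a^{k-1}$. Under $P_z$ with $z\ne0$, arm $k$ is never used, and each round has a fixed positive probability of settling forever on a best arm.

In both cases the number of rounds has a geometric tail, and the expected number of inferior pulls in a round is finite. Let $C$ be the largest regret of $\tau_0$ over the finitely many $z$.

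The strategy $\tau$ pulls each of arms $1,\dots,k-1$ until it has given one success or $T$ failures. If all have succeeded, then $Z=0$, and $\tau$ uses arm $k$ forever. Otherwise it starts $\tau_0$. Under $P_0$ the first phase costs at most $(k-1)(\lambda-a)/a=(k-1)\eta$, and $\tau_0$ is started with probability at most $(k-1)\eta^T$. Under any other $P_z$ the total regret is at most $(k-1)T+C$. □

**THEOREM 5.4.** *Let $k\ge3$ and $\delta>0$. There is a finitely supported prior $G$ such that:*

(i) *distinct arms have nonpositive covariance under $G$ and under every posterior of $G$;*

(ii) *$\liminf_\nu L(G;\mathbf A_\nu)\ge k-1-\delta$ for every flattening family.*

**PROOF.** Take $G=G_{\eta,\varepsilon}$. Part (i) is Lemma 5.1. By Lemmas 2.2, 5.2 and 5.3, the lower limit in (ii) is at least
$$(k-1)(1-2\eta-C\eta^T)-\kappa\{(k-1)(T+1)+C\}.$$
Choose $\eta$ small, then $T$ large, and then $\varepsilon$ small. □

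Together with Theorem 2.1, this completes the proof of (1.1). Part (i) is the nonpositive covariance condition of Samaranayake (1992, Definition 2.2), for every pair of distinct arms and up to stage $\infty$. So the two-armed rule for negatively correlated arms does not extend to any $k\ge3$, even if a fixed additive error smaller than $k-1$ is allowed.

## 6. The relative cost

In the preceding examples the value tends to infinity while the cost stays bounded. With many arms, the cost can be nearly the half of the value permitted by Theorem 2.1.

**THEOREM 6.1.** *For every $\delta>0$ there are a number of arms $k$, a finitely supported prior $G$ and a uniform discount sequence $\mathbf A$ such that*
$$V_w(G;\mathbf A)<(\tfrac12+\delta)\,V(G;\mathbf A).$$

**PROOF.** Fix $a\in(0,1)$ with $a<2\delta$. Let $\ell$ be a large integer and put $\gamma=\ell^{-1/2}$. All limits are as $\ell\to\infty$ with $a$ fixed. Let $B=(B_1,\dots,B_\ell)$ have independent coordinates with $P(B_i=0)=\gamma$ and $P(B_i=1)=1-\gamma$.

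There are $\ell$ *probe arms*, with parameters $aB_1,\dots,aB_\ell$. For each $w\in\{0,1\}^\ell$ there is also a *prize arm*, whose parameter is 1 if $B=w$ and 0 otherwise. The discounting is uniform with horizon $n=\lfloor\ell/a\rfloor+\ell$.

We first bound $V$ from below. Put $T=\lceil\ell^{1/4}\rceil$. Pull each probe arm until it has given one success or $T$ failures. Then use the prize arm whose index has ones exactly at the probe arms that succeeded. This arm is wrong with probability at most $\ell(1-a)^T$. So the expected number of failures in $n$ stages is at most
$$\ell\,\frac{1-a}{a}+\gamma\ell T+n\ell(1-a)^T=\frac\ell a-\ell+o(\ell).$$
Hence
$$V(G;\mathbf A)\ge2\ell-o(\ell).\tag{6.1}$$

Now let $\pi$ be any nonrandomized staying strategy. Let $H$ be the first stage at which it pulls the correct prize arm, and put $N=\min(H-1,n)$. Every arm used in the first $N$ stages has parameter at most $a$. Therefore
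$$W(G;\mathbf A;\pi)\le an+E(n-N)\le(1+a)\ell+E(n-N).\tag{6.2}$$
We show that $E(n-N)=o(\ell)$, uniformly in $\pi$.

Call a probe arm *confirmed* once it has given a success. Call a stage *fresh* if it uses a probe arm not previously confirmed. Among the first $N$ stages, let $F$ be the number of fresh stages and $S$ the number of arms confirmed. The stage after a confirmation is not fresh, because $\pi$ is staying. Thus $N\ge F+S-1$.

Let $M_t$ be the sum of $Y_m-\theta_{I_m}$ over fresh stages $m\le t$. For the filtration generated by $B$ and the observed outcomes, $(M_t)$ is a martingale with increments bounded by 1, and $N$ is a stopping time. So $E|M_N|\le\sqrt n$. Since $S\le aF+|M_N|$, we obtain
$$N\ge(1+1/a)S-|M_N|/a-1 .$$

Let $U$ count the probe arms that have $B_i=1$ and are unconfirmed after $N$ stages. Then $\ell-S=U+\sum_i(1-B_i)$. We also have $n\le(1+1/a)\ell$, and $n-N=0$ unless $H\le n$. Consequently
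$$E(n-N)\le(1+1/a)\big\{E(U1_{\{H\le n\}})+\gamma\ell\big\}+\sqrt n/a+1 .\tag{6.3}$$

To bound $U$, run $\pi$ on a modified bandit with the same $B$ and the same probe outcomes, in which every prize arm always fails. The two plays make the same selections through stage $H$. In the modified bandit the $B_i$ remain independent given the history. An unconfirmed probe arm that has failed $f$ times has
$$P(B_i=1\mid\text{history})=\frac{(1-\gamma)(1-a)^f}{\gamma+(1-\gamma)(1-a)^f}\le1-\gamma .$$

Suppose $H=t\le n$ and $U\ge\ell^{2/3}$. Then at stage $t$ the modified play selects a prize arm $w$ that has $w_i=1$ for at least $\ell^{2/3}$ unconfirmed probe arms, and $B=w$. Given any history that leads to such a selection, the probability of $B=w$ is at most $(1-\gamma)^{\ell^{2/3}}\le\exp(-\ell^{1/6})$. Summing over $t\le n$ gives
$$E(U1_{\{H\le n\}})\le\ell^{2/3}+\ell n\exp(-\ell^{1/6})=o(\ell).$$

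By (6.2) and (6.3), $V_w(G;\mathbf A)\le(1+a)\ell+o(\ell)$. With (6.1), this gives
$$\limsup_{\ell\to\infty}\frac{V_w(G;\mathbf A)}{V(G;\mathbf A)}\le\frac{1+a}2<\frac12+\delta.\qquad\square$$

**REMARK.** The construction uses $\ell+2^\ell$ arms. We have not determined the smallest ratio $V_w/V$ for a fixed $k$. Nor have we determined the largest additive cost for $k\ge3$ when all posterior covariances are required to be nonnegative. For $k=2$ that cost is $1/2$, by Theorems 4.2 and 4.4.
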